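\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Whether Feedback Enlarges the Capacity Region of Multi-Way Relay Channels with Deterministic Uplinks Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong and Johnson found the capacity region of the separated multi-way relay channel with any deterministic uplink, provided that the users are restricted, that is, make no use of feedback. This paper shows that no algorithm can decide when that restriction matters, even if (i) there are two users, (ii) the uplink is a deterministic function, given as a table on finite alphabets of arbitrary size, and (iii) the downlink is noiseless. The problem remains undecidable under the promise that feedback either leaves the whole region unchanged or raises the sum capacity by more than a prescribed number of bits. For every fixed number $L\geq2$ of unrestricted users, no algorithm approximates the sum capacity of such noiseless channels to within an additive constant. The two-user results also hold for deterministic two-way channels with a common output, so the tightness of Shannon's inner bound is undecidable.
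\end{abstract}

\section{Introduction}

In the two-way channel, each user may choose its next input after seeing its earlier outputs. Shannon~\cite{shannon} found the capacity region of the {\em restricted} channel, in which this is forbidden. Feedback can enlarge the region~\cite{dueck}. It does so even for Blackwell's binary multiplying channel, which has no noise and gives both users the same output~\cite{schalkwijk}. For the capacity of that channel only bounds are known~\cite{hekstra,bmc}.

In the multi-way relay channel (MWRC), several users exchange their messages through a relay~\cite{gunduz}. Ong and Johnson gave a single-letter formula for the capacity region of the restricted and separated MWRC with any deterministic uplink, first for two users~\cite{oj2} and then for any number~\cite{oj}. They pointed out, citing Fong and Yeung~\cite{fong}, that the formula can fail for unrestricted users.

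This leaves two questions. What is the capacity region without the restriction? For which uplinks does the restricted formula remain correct? On the first question, multi-letter expressions are available~\cite{kramer}, but they come with no rate of convergence. On the second, many sufficient conditions are known for two-way channels and networks~\cite{shannon,hekstra,cheng,song,weng}, and finding general conditions is listed as an open problem in~\cite{song}.

In this paper, we show that neither question has an algorithmic answer, even for two users, a deterministic uplink and a noiseless downlink. We start from an undecidable problem about finite permutations, due to Bowen, Chapman, Lubotzky and Vidick~\cite{bclv,bcv}. We build an uplink in which every use hands user~1 some secrets of user~2 and tests her knowledge of as many others. The main step shows that any nearly optimal scheme must pair almost every test with one earlier secret. These pairings are the required permutations. A second construction turns a gap in capacity into exact equality between the restricted and unrestricted regions.

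Undecidability is known for network coding with general demands~\cite{li,kuhne} and for channels with memory~\cite{elkouss}. The closest work is that of Wydaeghe~\cite{wydaeghe}, who derives the uncomputability of the capacity of large Gaussian networks from $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip}, the theorem that~\cite{bcv} strengthens. That paper also surveys recent uncomputability results for discrete memoryless relay and interference channels. The channels considered here have no noise and no unwanted messages, and without feedback their capacity is given by a single-letter formula. The undecidability is caused by feedback alone.

\section{Main Results}

\subsection{Notation}

We write $[1:N]=\{1,\dotsc,N\}$, $Y^t=(Y_1,\dotsc,Y_t)$ and $x^+=\max\{x,0\}$. Logarithms are to base two, and $h(\cdot)$ is the binary entropy function. We denote by $\tv(Z|V)$ the total variation distance between the conditional law of $Z$ given $V$ and the uniform law on the alphabet of $Z$. It is a function of $V$. We refer to user~1 as ``she'' and to user~2 as ``he''.

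\subsection{Channel Model}

There are $L\geq2$ users and one relay, with no direct links between users. The uplink is a function $f:\mathcal{X}_1\times\dotsb\times\mathcal{X}_L\to\mathcal{Y}$ on finite sets, and at time $t$ the relay receives $Y_t=f(X_{1t},\dotsc,X_{Lt})$. Throughout the paper the downlink is {\em noiseless}: the relay sends a symbol $X_{0t}\in\mathcal{Y}$, which is a function of $Y^{t-1}$, and every user receives it. A channel is therefore specified by the table of $f$.

User $i$ has a message $W_i$ of rate $R_i$. The messages are independent and uniform, and every user must decode all of them with vanishing average error probability. In the {\em unrestricted} channel, $X_{it}$ is a function of $(W_i,X_0^{t-1})$. In the {\em restricted} channel, it is a function of $W_i$ only. We denote the two capacity regions by $\mathcal{C}(f)$ and $\mathcal{C}_{\rm r}(f)$, and their largest sum rates by $C(f)$ and $C_{\rm r}(f)$.

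For $L=2$, the theorem of Ong and Johnson~\cite[Thm.~3]{oj} states that $\mathcal{C}_{\rm r}(f)$ is the compact convex set of non-negative pairs satisfying
\begin{equation}\label{eq:oj}
R_1\leq H(Y|X_2,Q),\qquad R_2\leq H(Y|X_1,Q)
\end{equation}
for some $p(q)p(x_1|q)p(x_2|q)$. The downlink constraints are inactive here. In particular, $C_{\rm r}(f)$ can be computed to any precision.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $L=2$, and fix an integer $\Delta\geq0$. There is no algorithm that takes a deterministic uplink $f$ as input and
\begin{enumerate}
\item accepts whenever $\mathcal{C}(f)=\mathcal{C}_{\rm r}(f)$, and
\item does not accept whenever $C(f)>C_{\rm r}(f)+\Delta$.
\end{enumerate}
This holds even if the algorithm may run forever on inputs that it does not accept.
\end{theorem}

\begin{theorem}\label{thm:approx}
Fix integers $L\geq2$ and $\Delta\geq0$. There is no algorithm that, for every deterministic $L$-user uplink $f$, lists rational upper bounds on $C(f)$ whose infimum is at most $C(f)+\Delta$. In particular, no algorithm computes $C(f)$ to within a constant number of bits.
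\end{theorem}

Thus no formula like \eqref{eq:oj}, with a computable number of letters and computable bounds on its auxiliary alphabets, gives $\mathcal{C}(f)$ for all $f$.

Section~\ref{sec:uplink} constructs the uplinks and states an outer and an inner bound for them. We prove these bounds in Sections~\ref{sec:outer} and~\ref{sec:inner}, and deduce both theorems in Section~\ref{sec:compare}.

\subsection{A Special Case}\label{sec:special}

For $L=2$, consider the two-way channel in which both users observe $Y_t=f(X_{1t},X_{2t})$ directly. Its capacity region is $\mathcal{C}(f)$. Indeed, its users can simulate the relay. Conversely, a relay that repeats what it receives adds one unit of delay, which is absorbed by interleaving two codes. Since \eqref{eq:oj} is Shannon's inner bound, we have the following:

\begin{corollary}
For deterministic two-way channels with finite alphabets and a common output, it is undecidable whether Shannon's inner bound is the capacity region. No algorithm computes their sum capacity to within a constant number of bits.
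\end{corollary}

\section{From Subgroup Tests to Uplinks}\label{sec:uplink}

\subsection{Subgroup Tests}

A {\em test} consists of a finite set of generators, a non-empty finite set $\cW$ of non-empty reduced words in the generators and their inverses, and a non-empty family $\mathcal{D}$ of subsets of $\cW$. An {\em action} on a finite set $\Omega$ assigns a permutation $x\mapsto x\cdot g$ to each generator $g$, and hence to each word. A point $x$ {\em passes} if $\{w\in\cW:x\cdot w=x\}\in\mathcal{D}$. The {\em value} of the test is the supremum, over all finite actions, of the fraction of points that pass.

\begin{theorem}[{\cite[Thms.~7.3 and~7.4]{bclv}, \cite[Thm.~1.1]{bcv}}]\label{thm:bcv}
From a Turing machine one can compute a test whose value is $1$ if the machine halts and is less than $1$ otherwise.
\end{theorem}

The tests in~\cite{bclv} choose one of finitely many such conditions at random. Imposing all the conditions of positive probability at once does not affect whether the value is $1$.

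\subsection{Ports, Links and Slots}

Fix a test and an integer $q\geq2$. The elements of $[1:q]$ are called {\em names}, and those of $\Lambda=[1:2|\cW|+1]$ are called {\em labels}.

The set $\mathcal{J}$ of {\em ports} contains a port $o$, six ports $g_1,\dotsc,g_6$ for each generator $g$, and a port $p_\lambda$ for each label $\lambda$. The {\em registers} are $0$, $1$, and $g',g''$ for each generator $g$. Under label $\lambda$, port $j$ reads the following register $\nu(j,\lambda)$:
\begin{itemize}
\item the ports $o$, $g_1$, $g_6$ and $p_\lambda$ read $0$, and the ports $p_{\lambda'}$ with $\lambda'\neq\lambda$ read $1$;
\item the ports $g_2,g_3$ read $g'$, and the ports $g_4,g_5$ read $g''$.
\end{itemize}

Next we define a set $\mathcal{I}$ of {\em links}. Each link $i$ has a set $J(i)$ of one or two ports, and the pairs $(i,j)$ with $j\in J(i)$ are its {\em slots}. Write $\varnothing$ for the empty word. The links are:
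\begin{itemize}
\item a {\em root}, with port set $\{o\}$;
\item three links for each position of each word in $\cW$, with port sets $\{g_1,g_2\}$, $\{g_3,g_4\}$ and $\{g_5,g_6\}$, where $g$ or $g^{-1}$ is the letter at that position;
\item a {\em probe} $(w,\lambda)$, with port set $\{p_\lambda\}$, for each $w\in\cW\cup\{\varnothing\}$ and $\lambda\in\Lambda$.
\end{itemize}
The {\em path} of $w$ is a list of slots. It starts with the root slot and continues with the six slots of each letter, in the order $g_1,\dotsc,g_6$ for $g$ and $g_6,\dotsc,g_1$ for $g^{-1}$. Its last slot is the {\em end} of $w$. The end of $\varnothing$ is the root slot. A {\em joint} is a pair of consecutive slots on a path that belong to different links.

An assignment of names to all slots is {\em allowed} if the two names at every joint agree and there exist labels $\lambda_w$, $w\in\cW\cup\{\varnothing\}$, such that
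\begin{enumerate}
\item[(A1)] the end of each $w$ has the same name as the slot of probe $(w,\lambda_w)$;
\item[(A2)] the set $D=\{w\in\cW:\lambda_w=\lambda_\varnothing\}$ belongs to $\mathcal{D}$;
\item[(A3)] the end of each $w\in D$ has the same name as the root slot.
\end{enumerate}
Constant assignments are allowed.

Call two slots {\em comparable} if they form a joint, or are the end of $w$ and the slot of a probe $(w,\lambda)$, or are the end of $w\in\cW$ and the root slot. Because the words are reduced, inspection gives the following property.
\begin{enumerate}
\item[(P)] Under any label, the ports of one link read different registers. If $(i,j)$ and $(i',j')$ are comparable, then $J(i)\cap J(i')=\emptyset$, and $j,j'$ are the only two ports in $J(i)\cup J(i')$ that can read the same register.
\end{enumerate}

\subsection{The Uplink}

Ports and links are both called {\em types}. Give the types distinct primes $d_j>q$. A {\em record} $z\in\mathcal{Z}$ consists of a name for each register and a {\em tag} in $[1:d_j]$ for each type $j$. Define the index sets
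\[
\cA_j=[1:q]\times[1:d_j]\quad(j\in\mathcal{J}),\qquad
\cA_i=\Big(\prod_{j\in J(i)}\cA_j\Big)\times[1:d_i]\quad(i\in\mathcal{I}).
\]
Their sizes $M_j=|\cA_j|$ are all different. An index of a link contains one name for each of its slots.

Let $K$ be a positive integer. Put $K_j=K^2$ for ports and $K_j=K$ for links, and put $\Gamma=\sum_jK_j$ and $\beta=K^5$. The uplink $f_{q,K}$ has the following inputs.
\begin{itemize}
\item User~1 enters a record $z$, a label $\hat\lambda$, and $\beta$ data bits. For each type $j$ she enters an index $a_j\in\cA_j$, a {\em pad} $r_j\in\{0,1\}^{K_j}$ and a {\em guess} $\hat m_j\in\{0,1\}^{K_j}$. The names in her link indices must form an allowed assignment.
\item User~2 enters a label $\lambda$ and $\beta$ data bits. For each type $j$ he enters a {\em source table} $u_j$ and a {\em check table} $m_j$, both maps $\cA_j\to\{0,1\}^{K_j}$.
\end{itemize}
The {\em checked indices} are
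\begin{align*}
c_j&=\big(\text{name in register }\nu(j,\lambda)\text{ of }z,\ \text{tag }j\text{ of }z\big), && j\in\mathcal{J},\\
c_i&=\big((a_j)_{j\in J(i)},\ \text{tag }i\text{ of }z\big), && i\in\mathcal{I}.
\end{align*}
The use {\em succeeds} if $\hat\lambda=\lambda$ and $\hat m_j=m_j(c_j)$ for every type $j$. The output always contains $z$, all the sums $r_j\oplus u_j(a_j)$, and all the check tables. It also contains both data strings if the use succeeds, and an erasure symbol otherwise. We call $u_j(a_j)$ a {\em key}. User~1 learns it by removing her pad.

Define
\[
R_1^\star=\log|\mathcal{Z}|+\Gamma+\beta,\qquad
R_2^\star=\sum_jM_jK_j+\beta,\qquad R^\star=R_1^\star+R_2^\star .
\]
For a fixed input of user~2, there are at most $2^{R_1^\star}$ outputs with success and $2^{R_1^\star-\beta}$ with failure. For a fixed input of user~1, success fixes one entry of each check table. So there are at most $2^{R_2^\star}$ outputs with success and $2^{R_2^\star+\Gamma-\beta}$ with failure. We refer to these as the {\em output counts}.

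\begin{remark}
A key is an oblivious transfer. If its source table later serves as a check table, user~1 can pass the check at an index that user~2 could not predict. In this way a name can be chosen in a link index, carried into a port index, and finally displayed in a record. Each use makes one transfer and one check of each type, so there are no transfers to spare.
\end{remark}

\subsection{Two Bounds}

For Theorem~\ref{thm:main} we need an outer bound that survives free discussion between the users. In an {\em assisted protocol} for a two-user uplink $f$, the users hold independent discrete random variables $A$ and $B$. A bounded number of public announcements are made in turn. Depending on the past announcements $\tau$, the next one is of one of two kinds:
\begin{itemize}
\item a {\em call}, $Y=f(x_1(A,\tau),x_2(B,\tau))$;
\item a {\em free} announcement, which is a function of $(A,B,\tau)$ whose level sets in $(A,B)$ are rectangles, that is, product sets. Any message computed by one user is an example.
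\end{itemize}
A call made after the past $\tau$ earns $H(Y|B,\text{past}=\tau)+H(Y|A,\text{past}=\tau)$. The {\em yield} is the expected sum of these earnings. Let $C^+(f)$ be the supremum of the yield divided by the expected number of calls.

In any code, the relay's symbols are functions of past uplink outputs. Fano's inequality therefore gives
\begin{equation}\label{eq:fano}
nR_1\leq H(Y^n|W_2)+o(n),\qquad nR_2\leq H(Y^n|W_1)+o(n)
\end{equation}
for reliable codes of length $n$. Let $f^{k}$ denote $k$ parallel copies of $f$. One call to $f^k$ can be replaced by $k$ calls to $f$, so \eqref{eq:fano} and the chain rule give
\begin{equation}\label{eq:power}
C(f^k)\leq C^+(f^k)\leq kC^+(f).
\end{equation}

\begin{theorem}\label{thm:outer}
If the test has value less than $1$, then there is a $q$ such that $C^+(f_{q,K})<R^\star$ for all sufficiently large $K$.
\end{theorem}

\begin{theorem}\label{thm:inner}
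If the test has value $1$, then $(R_1^\star,R_2^\star)\in\mathcal{C}(f_{q,K})$ for all $q$ and $K$. This pair is approached by codes in which the uplink outputs alone determine both messages.
\end{theorem}

\section{Capacity Outer Bound}\label{sec:outer}

In this section, we prove Theorem~\ref{thm:outer}. Fix the test and $q$, and suppose that $C^+(f_{q,K})\geq R^\star$ for infinitely many $K$. It suffices to show that the value is at least $1-c/q$, where $c$ depends only on the test.

For each such $K$, there is a protocol with exactly $n\geq K$ calls and yield at least $n(R^\star-1/\beta)$. To obtain it, run many independent copies of a nearly optimal protocol in succession. Stop when the expected total number of calls, rounded up, has been made, and add constant calls if necessary. By the law of large numbers, the loss per call tends to zero.

Asymptotic notation refers to $K\to\infty$. Implied constants may depend on the test and on $q$, but not on $n$. A subscript $t$ refers to call $t$. Let $T_t$ be all the announcements before call $t$, and let $T_{n+1}$ be the whole transcript. Let $V_t=(B,T_t)$ be the view of user~2. It determines his inputs up to and including call $t$. We write $\av{\xi_t}=\frac1n\sum_{t=1}^n\mathbb{E}\,\xi_t$.

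\subsection{Consequences of a High Yield}

\begin{lemma}\label{lem:yield}
The average failure probability $\delta$ is $O(K^{-5})$, and the records satisfy $\av{\tv(Z_t|V_t)}=o(K^{-2})$. For every set $\cB$ of types,
\begin{equation}\label{eq:tables}
\av{H\big((m_{j,t})_{j\in\cB}\,\big|\,A,T_t\big)}\geq\sum_{j\in\cB}(M_j-1)K_j-o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By the output counts, the yield per call is at most $R^\star+2-\delta(\beta-\Gamma)$. Hence $\delta=O(1/\beta)$. Describing the success indicator first gives
\begin{subequations}
\begin{align}
\av{H(Y_t|V_t)}&\leq h(\delta)+\av{H(Z_t|V_t)}+\Gamma+\beta,\label{eq:ya}\\
\av{H(Y_t|A,T_t)}&\leq h(\delta)+\Gamma+\av{H((m_{j,t})_j|A,T_t)}+(1-\delta)\beta,\label{eq:yb}\\
\av{H(m_{j,t}|A,T_t)}&\leq h(\delta)+(M_j-1)K_j+\delta K_j.\label{eq:yc}
\end{align}
\end{subequations}
The left sides of \eqref{eq:ya} and \eqref{eq:yb} sum to at least $R^\star-1/\beta$. Using \eqref{eq:yc} for all types gives $\log|\mathcal{Z}|-\av{H(Z_t|V_t)}=O(K^{-5}\log K)$, and Pinsker's inequality gives the claim on the records. Using $H(Z_t|V_t)\leq\log|\mathcal{Z}|$ and \eqref{eq:yc} for $j\notin\cB$ gives \eqref{eq:tables}.
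\end{IEEEproof}

\subsection{Predicting the Check Tables}

In this subsection and the next, $(\cB,\kappa)$ is either $(\mathcal{J},K^2)$ or $(\mathcal{I}\cup\mathcal{J},K)$. In both cases $\kappa\leq K_j$ for all $j\in\cB$.

A {\em source cell} is a triple $(j,s,w)$ with $j\in\cB$, $s\in[1:n]$ and $w\in\cA_j$. It has content $u_{j,s}(w)$ and weight $K_j$. For a set $\cP$ of source cells, $U_t(\cP)$ denotes the contents of its cells with $s<t$. A {\em check cell} is a pair $e=(j,v)$ with $j\in\cB$ and $v\in\cA_j$. We put $m_t(e)=m_{j,t}(v)$ and $K_e=K_j$. The selected cells are
\[
\cS=\{(j,s,a_{j,s}):j\in\cB,\ s\in[1:n]\},\qquad \cS'_t=\{(j,c_{j,t}):j\in\cB\}.
\]
Order the check cells, and let $T_{t,e}$ consist of $T_t$ and all $m_t(e')$ with $e'<e$.

For a non-random set $\cP$, let $p$ be the conditional probability of the realized value of $m_t(e)$, given the realized values of $T_{t,e}$ and $U_t(\cP)$. Define
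\[
\varphi_{t,e}(\cP)=\log(1+2^{K_e}p)\in[0,K_e+1].
\]
This measures how many bits of $m_t(e)$ can be predicted with the help of $\cP$. The whole set function $\varphi_{t,e}$ is determined by $V_t$. We evaluate it at random sets by substitution, and usually omit the subscripts.

Let $\Theta$ list, for every call, the record, both labels, all indices, the success indicator, and the keys of the types outside $\cB$. In both cases $H(\Theta)=o(n\kappa)$. A random set of source cells is {\em simple} if it is a function of $(\Theta,\Xi)$, where $\Xi$ is a finite random variable independent of $(A,B)$. Let $\wt(\cP)$ be the expected total weight of $\cP$, divided by $n$.

The next lemma is an entropy count, in the spirit of the bounds on oblivious transfer reductions in~\cite{winkler}.

\begin{lemma}\label{lem:phi}
For simple sets $\cP\subseteq\cP'$,
\begin{subequations}
\begin{align}
\sum_e\av{(\varphi(\cP)-\varphi(\cP'))^+}&=o(\kappa),\label{eq:mono}\\
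\sum_e\av{|\varphi(\cP')-\varphi(\cP)|}&\leq\wt(\cP'\setminus\cP)+o(\kappa),\label{eq:lip}\\
\sum_e\av{|\varphi(\cS)-K_e\mathbf{1}\{e\in\cS'_t\}|}&=o(\kappa).\label{eq:keys}
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
Define $\tilde p$ and $\tilde\varphi$ like $p$ and $\varphi$, but conditioning also on $\Theta$. Fix $\Theta=\theta$ and the value of $\Xi$. Simple sets then become fixed sets. Let $\mathbb{E}_\theta$ and $H_\theta$ denote expectation and entropy under this conditioning.

We have $|\tilde\varphi-\varphi|\leq|\log(\tilde p/p)|$ and $\mathbb{E}_\theta|\log(\tilde p/p)|\leq\mathbb{E}_\theta\log(\tilde p/p)+2$. The variables $(T_{t,e},U_t(\cP))$ carry increasing information as $(t,e)$ advances, and each determines all earlier check entries. So the conditional divergences $\mathbb{E}_\theta\log(\tilde p/p)$ are distinct terms of one chain rule, and their sum is at most $-\log\Pr\{\Theta=\theta\}$. Hence
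\[
\sum_e\av{|\tilde\varphi(\cP)-\varphi(\cP)|}\leq H(\Theta)/n+O(1)=o(\kappa),
\]
and it suffices to prove the lemma for $\tilde\varphi$. Since $\mathbb{E}_\theta[2^{-K_e}/\tilde p]\leq1$, Jensen's inequality gives
\begin{equation}\label{eq:entropy}
0\leq\mathbb{E}_\theta\,\tilde\varphi(\cP)-\big[K_e-H_\theta(m_t(e)|T_{t,e},U_t(\cP))\big]\leq1 .
\end{equation}

Let $\tilde p'$ correspond to $\cP'$. Then $\tilde\varphi(\cP)-\tilde\varphi(\cP')\leq\log(1+\tilde p/\tilde p')$ and $\mathbb{E}_\theta[\tilde p/\tilde p']\leq1$. This proves \eqref{eq:mono}.

Next consider $H_\theta(U_t(\cP'\setminus\cP)|T_{t,e},U_t(\cP))$, which starts at zero and is never negative. Between calls, it rises by at most the weight of the new cells of $\cP'\setminus\cP$. When $m_t(e)$ is added to the conditioning, it falls by
\[
H_\theta(m_t(e)|T_{t,e},U_t(\cP))-H_\theta(m_t(e)|T_{t,e},U_t(\cP')).
\]
These differences therefore sum to at most the weight of $\cP'\setminus\cP$. With \eqref{eq:entropy} and \eqref{eq:mono}, this proves \eqref{eq:lip}.

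For \eqref{eq:keys}, let $O_t$ consist of $T_t$ and the labels, indices and keys of all earlier calls. The level sets of $O_t$ are rectangles. Indeed, once these values are fixed, the conditions on tables and keys involve only $B$, those on pads and guesses involve only $A$, and every other condition from a call involves one user. So $A$ and $B$ are independent given $O_t$, and so are $\hat m_{j,t}$ and $m_{j,t}$. On success, the guess is one of the $M_j$ entries of the table. Hence
\[
\av{H(\hat m_{j,t}|O_t)}=\av{H(\hat m_{j,t}|O_t,m_{j,t})}\leq1+\log M_j+\delta K_j=O(1).
\]
Fano's inequality now gives $\av{H(m_{j,t}(c_{j,t})|O_t)}=O(1)$. Since $(T_t,U_t(\cS),\Theta)$ determines $O_t$, it follows from \eqref{eq:entropy} that
\[
\av{\textstyle\sum_{e\in\cS'_t}\tilde\varphi(\cS)}\geq\sum_{j\in\cB}K_j-O(1).
\]
On the other hand, $(A,T_t)$ determines $U_t(\cS)$, and conditioning on $\Theta$ lowers the left side of \eqref{eq:tables} by at most $H(\Theta)/n$. So \eqref{eq:tables}, \eqref{eq:entropy} and the chain rule give $\sum_e\av{\tilde\varphi(\cS)}\leq\sum_{j\in\cB}K_j+o(\kappa)$. As $0\leq\tilde\varphi\leq K_e+1$, the two bounds prove \eqref{eq:keys}.
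\end{IEEEproof}

\subsection{Pairing Checks with Transfers}

A {\em pointer system} for type $j$ assigns to each $t\geq2$ and $v\in\cA_j$ a {\em target} $(s,w)$, with $s<t$ and $w\in\cA_j$. The target must be a function of $V_t$. The pointer $(t,v)$ is {\em wrong} if exactly one of the events $c_{j,t}=v$ and $a_{j,s}=w$ occurs.

\begin{lemma}\label{lem:pointer}
Suppose that $K_j\av{\tv(c_{j,t}|V_t)}=o(\kappa)$ for all $j\in\cB$. Then every $j\in\cB$ has a pointer system whose expected number of wrong pointers is $o(n)$.
\end{lemma}

The proof reveals a random set of source cells and varies its density, as in the area-theorem arguments of coding theory~\cite{kudekar}.

\begin{IEEEproof}
Let $\psi_t\in[0,K_e+1]$ be a function of $(V_t,\Xi)$, where $e$ has type $i$. The hypothesis gives
\begin{equation}\label{eq:unif}
\av{\psi_t\mathbf{1}\{e\in\cS'_t\}}=\av{\psi_t}/M_i+o(\kappa).
\end{equation}
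By \eqref{eq:mono} and \eqref{eq:keys}, $\av{\varphi(\emptyset)\mathbf{1}\{e\notin\cS'_t\}}=o(\kappa)$. So \eqref{eq:unif} gives $\av{\varphi(\emptyset)}=o(\kappa)$. Now fix $j\in\cB$.

\underline{Step 1: The entropy count is tight.}
Fix $\eta_j\in[0,1]$. Put $\eta_i=1$ if $M_i<M_j$, and $\eta_i=0$ if $M_i>M_j$. Let $\cP$ be independent of $(A,B)$ and contain each source cell of type $i$ with probability $\eta_i$. For $i\in\cB$ define
\[
x_i=\frac1{M_i}\sum_{e\text{ of type }i}\av{\varphi(\cP)}-\eta_iK_i .
\]
Applying \eqref{eq:lip} to $\emptyset\subseteq\cP$ gives $\sum_iM_ix_i\leq o(\kappa)$. Applying it to $\cP\cap\cS\subseteq\cS$ and to $\cS\subseteq\cP\cup\cS$, and using \eqref{eq:keys}, gives
\begin{subequations}
\begin{align}
\av{\textstyle\sum_{e\in\cS'_t}\varphi(\cP\cap\cS)}&\geq\sum_i\eta_iK_i-o(\kappa),\label{eq:cap}\\
\av{\textstyle\sum_{e\notin\cS'_t}\varphi(\cP\cup\cS)}&\leq\sum_i(M_i-1)\eta_iK_i+o(\kappa).\label{eq:cup}
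\end{align}
\end{subequations}
By \eqref{eq:cap}, \eqref{eq:mono} and \eqref{eq:unif}, $\sum_ix_i\geq-o(\kappa)$. Hence $\sum_i(M_i-M_j)x_i\leq o(\kappa)$.

Each term of the last sum is at least $-O(1)$, because $x_i\geq0$ when $\eta_i=0$ and $x_i\leq1$ when $\eta_i=1$. As the $M_i$ are distinct, $x_i=o(\kappa)$ for $i\neq j$. The bounds on $\sum_iM_ix_i$ and $\sum_ix_i$ then give $x_j=o(\kappa)$.

By \eqref{eq:unif}, it follows that \eqref{eq:cap} and \eqref{eq:cup} hold with equality, up to $o(\kappa)$, when the argument of $\varphi$ is replaced by $\cP$. Write $\cP^\circ=\cP\cap\cS$ if $e\in\cS'_t$, and $\cP^\circ=\cP\cup\cS$ otherwise. Using \eqref{eq:mono} once more, we obtain
\begin{equation}\label{eq:tight}
\av{|\varphi(\cP)-\varphi(\cP^\circ)|}=o(\kappa)\quad\text{for every }e.
\end{equation}

\underline{Step 2: The prediction must fluctuate with $\cP$.}
Fix $e=(j,v)$ and an integer $N\geq2$. Give the source cells $\gamma$ of type $j$ independent marks $\Xi_\gamma$, uniform on $[1:N]$. For $0\leq k\leq N$, let $\cP_k$ consist of those with $\Xi_\gamma\leq k$, together with all cells of the types with $M_i<M_j$. Step~1 applies to $\cP_k$ with $\eta_j=k/N$. Put
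\[
\psi_k=\varphi_{t,e}(\cP_k)/K_j,\qquad\bar\psi_k=\mathbb{E}[\psi_k|V_t],\qquad
\omega_t=\sum_{k=0}^N\operatorname{Var}(\psi_k|V_t).
\]
We claim that
\begin{equation}\label{eq:var}
\av{\mathbf{1}\{\omega_t\leq N^{-3}\}}=O(N^{-1/2})+o(1),
\end{equation}
where the implied constant does not depend on $N$.

The relation $x_j=o(\kappa)$ for $\eta_j=0$ and $\eta_j=1$ gives $\av{\psi_0}=o(1)$ and $\av{|1-\psi_N|}=o(1)$. So it suffices to bound the probability of
\[
\mathcal{E}_t=\{\omega_t\leq N^{-3},\ \bar\psi_N-\bar\psi_0\geq1/2\}.
\]
This event is determined by $V_t$. When it occurs, choose $k$, as a function of $V_t$, such that $\bar\psi_{k+1}-\bar\psi_k\geq1/(2N)$.

Define $G_\gamma=\Xi_\gamma-\mathbf{1}\{\gamma\in\cS\}$. The channel from $\mathbf{1}\{\gamma\in\cS\}$ to $G_\gamma$ is equivalent to an erasure channel of capacity $1/N$. So $I(G;A,B)\leq nM_j/N$, and the chain rule gives $\av{I(Z_t;G|V_t)}\leq M_j/N$. By Pinsker's inequality and Lemma~\ref{lem:yield},
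\begin{equation}\label{eq:weak}
\av{\tv(Z_t|V_t,G)}=O(N^{-1/2})+o(1).
\end{equation}

We now show that on $\mathcal{E}_t$ the pair $(V_t,G)$ nevertheless reveals whether $c_{j,t}=v$. For $0\leq l<N$, the simple set $\cP'_l=\cP_l\cup(\cP_{l+1}\cap\cS)$ is determined by $G$, since its cells of type $j$ are those with $G_\gamma\leq l$. Moreover,
\[
\cP_{l+1}\cap\cS\subseteq\cP'_l\subseteq\cP_{l+1},\qquad
\cP_l\subseteq\cP'_l\subseteq\cP_l\cup\cS .
\]
By \eqref{eq:mono} and \eqref{eq:tight}, the following holds for all $l$, except with average probability $o(1)$. The number $\varphi(\cP'_l)/K_j$ is within $1/(8N)$ of $\psi_{l+1}$ if $c_{j,t}=v$, and within $1/(8N)$ of $\psi_l$ otherwise. Also, on $\mathcal{E}_t$, Chebyshev's inequality shows that $\psi_k$ and $\psi_{k+1}$ differ from their conditional means by less than $1/(8N)$, except with probability at most $64/N$. Hence the events
\[
\mathcal{E}'_t=\mathcal{E}_t\cap\{c_{j,t}=v\},\qquad
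\mathcal{E}''_t=\mathcal{E}_t\cap\{2\varphi(\cP'_k)/K_j>\bar\psi_k+\bar\psi_{k+1}\}
\]
differ with average probability at most $64/N+o(1)$.

The event $\mathcal{E}''_t$ is determined by $(V_t,G)$, while $\mathcal{E}'_t$ forces tag $j$ of $Z_t$ to take one given value out of at least two. So \eqref{eq:weak} gives
\[
\av{\mathbf{1}\{\mathcal{E}'_t\}}\leq\tfrac12\av{\mathbf{1}\{\mathcal{E}'_t\}}+O(N^{-1/2})+o(1).
\]
The hypothesis gives $\av{\mathbf{1}\{\mathcal{E}_t\}}=M_j\av{\mathbf{1}\{\mathcal{E}'_t\}}+o(1)$, and \eqref{eq:var} follows.

\underline{Step 3: The fluctuation identifies a source cell.}
Given $V_t$, each $\psi_k$ is a function of the independent marks of the cells with $s<t$. Write its orthogonal decomposition~\cite{efron} as $\psi_k=\sum_{\mathcal{F}}\psi_{k,\mathcal{F}}$. Here $\psi_{k,\mathcal{F}}$ depends only on the marks in $\mathcal{F}$ and has mean zero in each of them. If $\omega_t>N^{-3}$, draw a non-empty set $\mathcal{F}$ with probability $\sum_k\|\psi_{k,\mathcal{F}}\|_2^2/\omega_t$, and take its first cell as the target of $(t,v)$. Otherwise choose any target.

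Now condition on $(A,B)$, which fixes $V_t$, $\cS$ and $c_{j,t}$, and suppose that $\omega_t>N^{-3}$.
\begin{itemize}
\item If $c_{j,t}=v$, the pointer can be wrong only if $\mathcal{F}\not\subseteq\cS$. In this case $\varphi(\cP_k^\circ)$ depends only on the marks in $\cS$.
\item If $c_{j,t}\neq v$, the pointer can be wrong only if $\mathcal{F}\cap\cS\neq\emptyset$. In this case $\varphi(\cP_k^\circ)$ depends only on the marks outside $\cS$.
\end{itemize}
In both cases, the components that can produce a wrong pointer are orthogonal to $\varphi(\cP_k^\circ)$. So the pointer is wrong with probability at most
\[
N^3\sum_{k=0}^N\big\|\psi_k-\varphi(\cP_k^\circ)/K_j\big\|_2^2 .
\]
The functions here take values in $[0,2]$, so by \eqref{eq:tight} this bound averages to $o(1)$.

The law of the target depends only on $V_t$. Choosing instead the target that minimizes the conditional probability of being wrong, given $V_t$, can only do better, and this choice does not depend on $N$. By \eqref{eq:var}, its average error probability is $O(N^{-1/2})+o(1)$ for every $N$. It is therefore $o(1)$.
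\end{IEEEproof}

\begin{lemma}\label{lem:all}
Every type has a pointer system whose expected number of wrong pointers is $o(n)$.
\end{lemma}

\begin{IEEEproof}
The label $\lambda_t$ is determined by $V_t$. So Lemma~\ref{lem:yield} gives $K_j\av{\tv(c_{j,t}|V_t)}=o(1)$ for every port $j$, and Lemma~\ref{lem:pointer} applies with $\cB=\mathcal{J}$. To apply it to all types, we need $\av{\tv(c_{i,t}|V_t)}=o(1)$ for each link $i$.

Put $\xi_t=c_{i,t}$, and let $\zeta_t$ consist of $(c_{j,t})_{j\in J(i)}$ and tag $i$ of $Z_t$. By (P), $\zeta_t$ consists of distinct coordinates of $Z_t$. Hence $\av{H(\zeta_t|V_t)}=\log M_i-o(1)$. The sequence $\xi^t$ contains that tag and all the indices $a_{j,s}$ with $j\in J(i)$ and $s\leq t$. So the pointers of the ports and Fano's inequality give $\av{H(\zeta_t|V_t,\xi^t)}=o(1)$. As $V_{t+1}$ determines $\zeta_t$, we obtain $\av{I(\xi^t;V_{t+1}|V_t)}\geq\log M_i-o(1)$. Summing the identity
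\[
H(\xi^t|V_{t+1})-H(\xi^{t-1}|V_t)=H(\xi_t|V_t,\xi^{t-1})-I(\xi^t;V_{t+1}|V_t)
\]
over $t$ gives $\av{H(\xi_t|V_t)}\geq\log M_i-o(1)$. Pinsker's inequality completes the proof.
\end{IEEEproof}

\subsection{From Pointers to Permutations}

Fix a type $j$, and order its pointers $(t,v)$ lexicographically. A pointer is {\em live} if $v=c_{j,t}$, so there are $n-1$ live pointers. The {\em predecessor} of a pointer is the latest earlier pointer with the same target, if there is one. No pointer is the predecessor of two others.

Call $(t,v)$ {\em suspect} if it has a predecessor $(t',v')$ such that $t'<t$ and the last coordinate of $v'$ equals tag $j$ of $Z_{t'}$. There are at most $nM_j/d_j$ suspects, and $V_t$ determines whether $(t,v)$ is one. Since $\av{\tv(c_{j,t}|V_t)}=o(1)$, the expected number of live suspects is at most $n/q+o(n)$.

If a live pointer has a predecessor but is not suspect, then the predecessor is not live. As they have the same target, one of the two is wrong. Therefore, in expectation, all but $n/q+o(n)$ live pointers are not wrong and have no predecessor.

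Put $\sigma_j(s)=t$ if the first pointer with target $(s,a_{j,s})$ is the live pointer of call $t$. This partial map is injective. By the preceding paragraph, it is undefined at no more than $n/q+o(n)$ points in expectation. Extend it to a permutation of $[1:n]$. The {\em location} of slot $(i,j)$ at call $s$ is $\sigma_j(\sigma_i(s))$.

Say that call $t$ is {\em even} if $\Pr\{Z_t=z|V_t\}\leq2/|\mathcal{Z}|$ for all $z$. By Lemma~\ref{lem:yield}, the expected number of uneven calls is $o(n)$. Say that $s$ is {\em regular} if, for every slot $(i,j)$, both $\sigma_i(s)$ and $\sigma_j(\sigma_i(s))$ were defined before the extension and are even. The expected fraction of irregular $s$ is at most $c'/q+o(1)$, where $c'$ is twice the number of slots.

Two slots $(i,j)$ and $(i',j')$ {\em meet} at $s$ if they have the same location $t$ and $\nu(j,\lambda_t)=\nu(j',\lambda_t)$.

\begin{lemma}\label{lem:meet}
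Fix $s$ and two comparable slots $(i,j)$ and $(i',j')$. The probability that $s$ is regular, that the slots have the same name at call $s$, and that they do not meet, is at most $64/q$.
\end{lemma}

\begin{IEEEproof}
For each $(w,w')\in\cA_i\times\cA_{i'}$, consider a gambler who bets on the records. When the first pointer $(t,v)$ of type $i$ with target $(s,w)$ appears, the gambler bets that tag $i$ of $Z_t$ is the last coordinate of $v$. For each port $l\in J(i)$, let $v_l\in\cA_l$ be the corresponding component of $v$. When the first pointer $(t',v')$ of type $l$ with target $(t,v_l)$ appears, the gambler bets that $c_{l,t'}=v'$. The same bets are made for $i'$ and $w'$.

There are at most six bets, and those at call $t$ are determined by $V_t$. The gambler quits if a bet falls on an uneven call, or if the bets for $j$ and $j'$ fall on the same call and the same register. Otherwise, by (P), the bets at one call concern distinct coordinates of the record. If these coordinates have $b$ joint values, the bets are all won with conditional probability at most $2/b$.

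Start with fortune $1$. Multiply it by $b/2$ when the bets of a call are all won, and by $0$ on a loss or on quitting. The fortune is a non-negative supermartingale. If all the bets are placed and won, it ends at $M_iM_{i'}/2^6$ or more. This therefore happens with probability at most $64/(M_iM_{i'})$.

On the event in the lemma, the gambler with $(w,w')=(a_{i,s},a_{i',s})$ follows only live pointers, never quits, and wins all the bets. There are $M_iM_{i'}/q$ pairs $(w,w')$ with equal names in the two slots. The union bound proves the lemma.
\end{IEEEproof}

Define an action on $[1:n]$ by
\[
x\cdot g=\sigma_{g_6}\sigma_{g_5}^{-1}\sigma_{g_4}\sigma_{g_3}^{-1}\sigma_{g_2}\sigma_{g_1}^{-1}(x).
\]
By Lemma~\ref{lem:meet}, for an expected fraction at least $1-c/q-o(1)$ of the calls $s$, all comparable slots with equal names meet. Here $c$ depends only on the test. Take such an $s$, and let $x$ be the location of its root slot.

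The names at call $s$ form an allowed assignment, so the slots at every joint meet. Following the path of $w$ shows that the end of $w$ has location $x\cdot w$. By (A1), this end meets the slot of probe $(w,\lambda_w)$. An end reads register $0$, so the label of call $x\cdot w$ is $\lambda_w$. If $w\in D$, then (A3) gives $x\cdot w=x$. If $w\in\cW\setminus D$, then $x\cdot w$ and $x$ have different labels, so $x\cdot w\neq x$. By (A2), $x$ passes.

The map $s\mapsto x$ is a permutation. So, for some outcome of the protocol, at least a fraction $1-c/q-o(1)$ of the points pass. Letting $K\to\infty$ proves Theorem~\ref{thm:outer}. \hfill$\blacksquare$

\section{Capacity Inner Bound}\label{sec:inner}

In this section, we prove Theorem~\ref{thm:inner}. By Section~\ref{sec:special}, we may let the users observe the uplink output directly. Take an action on $\Omega$ in which at most a fraction $\epsilon$ of the points fail.

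\subsection{Labels and Permutations}

Join $x$ to $x\cdot w$ whenever $w\in\cW$ and $x\cdot w\neq x$. This graph has degree at most $2|\cW|$, so it has a proper colouring $\lambda:\Omega\to\Lambda$.

Put $\sigma_{g_6}(x)=x\cdot g$, and let $\sigma_j$ be the identity for the other ports and for the root. For a probe $i$ of the word $w$, put $\sigma_i(x)=x\cdot w$. For the three links of a letter that follows a prefix $w'$, put $\sigma_i(x)=x\cdot w'$ if the letter is $g$, and $\sigma_i(x)=x\cdot w'g^{-1}$ if it is $g^{-1}$.

Give slot $(i,j)$ the location $\sigma_j(\sigma_i(x))$. The slots at each joint then have the same location. The end of $w$ and the probes of $w$ have location $x\cdot w$.

\subsection{Encoding}

The code has $N$ blocks of $|\Omega|$ uses, indexed by $(b,x)\in[1:N]\times\Omega$. Both users enter the label $\lambda(x)$ at use $(b,x)$.

The message of user~1 consists of all her records, pads and data. She adds fixed records for two imaginary blocks $N+1$ and $N+2$. She then defines her indices, first for ports and then for links, by
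\[
a_j(b,x)=c_j(b+1,\sigma_j(x)).
\]
If slot $(i,j)$ has location $y$, its name at use $(b,x)$ is the name in register $\nu(j,\lambda(y))$ of the record at $(b+2,y)$. If $x$ passes, this assignment is allowed, with $\lambda_w=\lambda(x\cdot w)$. If $x$ fails, she replaces her link indices by a fixed allowed choice.

The message of user~2 consists of all his data, and of his source tables at the uses $(b,x)$ for which $b<N$ and $x$ passes. His other source tables are zero. The check table of type $j$ at $(b+1,\sigma_j(x))$ is the source table of type $j$ at $(b,x)$. As her guess, user~1 enters the key that she obtained from that table. In the first block, the check tables and guesses are zero. Every use succeeds.

\subsection{Decoding}

The outputs display all records and data, and all source tables that carry a message. The records determine the indices, hence the keys, and hence the pads. So both messages are recovered without error from the outputs alone. The rates are $R_1^\star$ and at least $(1-\epsilon)(1-1/N)R_2^\star$. Letting $\epsilon\to0$ and $N\to\infty$ proves Theorem~\ref{thm:inner}. \hfill$\blacksquare$

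\section{Comparison with the Restricted Channel}\label{sec:compare}

Theorems~\ref{thm:outer} and~\ref{thm:inner} separate two values of the capacity, but feedback may help in both cases. We now add inputs for which feedback is useless, at a sum rate between the two values. The difficulty is that the choice between the old and new inputs itself carries information, and we must exclude even an arbitrarily small gain.

\subsection{A Threshold Construction}

Let $F$ be a deterministic two-user uplink and $\rho$ a positive integer. We form an uplink $F_\rho$ by calling the inputs of $F$ {\em special} and adding the following {\em plain} inputs:
\begin{itemize}
\item for user~1, pairs $(x,x')$ with $x\in\{0,1\}^\rho$ and $x'\in\{0,1\}^\rho\cup\{*\}$;
\item for user~2, pairs $(v,v')$ with $v,v'\in\{0,1\}^\rho$.
\end{itemize}
Two plain inputs give the output $(x\oplus v,x')$ if $x'\neq*$, and $(x\oplus v,*,v')$ otherwise. Two special inputs give the output of $F$, in a disjoint alphabet. If exactly one input is special, it is treated as the plain input whose first component equals that of the other user and whose second component is zero.

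\begin{lemma}\label{lem:threshold}
Let $\rho\geq20$. Suppose that $F$ has at most $2^{7\rho/4}$ outputs whenever either input is fixed, and that $C^+(F)\leq3\rho-30$. Then $\mathcal{C}(F_\rho)=\mathcal{C}_{\rm r}(F_\rho)$ and $C(F_\rho)=3\rho+1$.
\end{lemma}

\begin{IEEEproof}
Fix positive weights with $\mu_1+\mu_2=1$, and let $\mu=\min\{\mu_1,\mu_2\}$. For $p\in(0,1)$ define
\[
(\ell_1(x'),\ell_2(x'))=
\begin{cases}
(2\rho-\log(1-p),\ \rho), & x'\neq*,\\
(\rho-\log p,\ 2\rho), & x'=*.
\end{cases}
\]
Choose $p$ so that $\mu_1\ell_1+\mu_2\ell_2$ has the same value $\pi$ in both cases. Then $\pi\geq(2-\mu)\rho$. For equal weights, $p=1/2$ and $2\pi=3\rho+1$.

Take independent plain inputs in which $x'=*$ with probability $p$ and all strings are uniform. In \eqref{eq:oj} they give $\mu_1R_1+\mu_2R_2=\pi$. The region $\mathcal{C}_{\rm r}(F_\rho)$ is compact, convex and closed under decreasing the rates. By \eqref{eq:fano}, it is thus enough to show that every code of length $n$ satisfies
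\[
E\triangleq\frac1n\big[\mu_1H(Y^n|W_2)+\mu_2H(Y^n|W_1)\big]-\pi\leq0 .
\]
Let $\alpha_1$ and $\alpha_2$ be the time-averaged probabilities of exactly one and of two special inputs. We bound $E$ in two ways.

\underline{Step 1: A lone special input loses rate.}
We describe each output to a user who knows his or her own input, with lengths that satisfy Kraft's inequality. If user~2 is plain we use length $\ell_1(x')$, and if user~1 is plain we use length $\ell_2(x')$. A special user first spends one bit on whether the other is special too. If so, $7\rho/4$ more bits suffice. If not, the first output component is zero, which saves $\rho$ bits. Hence
\begin{equation}\label{eq:first}
E\leq\alpha_2(7\rho/4+1-\pi)-\alpha_1\mu(\rho-1).
\end{equation}
If $\mu\leq1/5$, then $\pi\geq9\rho/5\geq7\rho/4+1$, so $E\leq0$. If $\mu>1/5$ and $\alpha_1\geq2\alpha_2$, then $\pi\geq3\rho/2$ gives $E\leq\alpha_2[\rho/4+1-2(\rho-1)/5]\leq0$. It remains to treat $\mu>1/5$ and $\alpha_1<2\alpha_2$.

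\underline{Step 2: Simulation by an assisted protocol for $F$.}
Announcing which inputs are special would cost too much when they are rare. We use instead a race between clocks, as in the protocol of Braverman, Garg, Pankratov and Weinstein for the AND function~\cite{bgpw}.

For every use, give each user an independent private clock $\tau$ with $\Pr\{\tau=l\}=2^{-l}$, $l\geq1$. Let $A$ and $B$ consist of the users' messages and clocks. The clock of a special user counts as $\infty$. If both are $\infty$, announce this and call $F$. Otherwise announce the smaller clock value and its owner, with ties going to user~1. The level sets of this announcement are rectangles.

The owner is plain and announces the first component of his or her input. The other user then announces the first component of his or her own input, after the replacement in the definition of $F_\rho$ if it is special. Next user~1 announces $x'$, and if $x'=*$ then user~2 announces $v'$, again after replacement. These announcements are free, and they determine the output of $F_\rho$. So the transcript $\Pi$ satisfies
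\[
H(Y^n|W_2)\leq I(W_1;\Pi|B),\qquad H(Y^n|W_1)\leq I(W_2;\Pi|A).
\]
We expand the right sides by the chain rule and bound the three kinds of terms.

A clock term in $I(W_1;\Pi|B)$ is at most the expected divergence from any reference law that depends only on $B$ and the past. If user~2 is plain, take the law of the announcement when user~1 is plain. The divergence is zero if she is plain. If she is special, it equals his clock value, which has mean $2$ and is independent of the inputs. If user~2 is special, take the equal mixture of the two possible laws, for which the divergence is at most $1$. The same bounds hold with the users exchanged. So the clock terms contribute at most $2n(\alpha_1+\alpha_2)$ to the weighted sum.

The input components announced by users~1 and~2 can be described with lengths $\ell_1(x')$ and $\ell_2(x')$, respectively. They contribute at most $n(1-\alpha_2)\pi$.

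The calls contribute at most $n\alpha_2(\mu_1y_1+\mu_2y_2)$, where $y_1,y_2\leq7\rho/4$ and $y_1+y_2\leq C^+(F)$. Here
\[
\mu_1y_1+\mu_2y_2\leq\mu(3\rho-30)+(1-2\mu)2\rho=(2-\mu)\rho-30\mu\leq\pi-6 .
\]
Adding the three contributions gives $E\leq2(\alpha_1+\alpha_2)-6\alpha_2\leq0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Given a Turing machine, form the test of Theorem~\ref{thm:bcv}. For each triple $(q,K,k)$, put
\[
F=(f_{q,K})^k,\qquad\rho=\big\lfloor(kR^\star-\Delta)/3\big\rfloor-1 .
\]
The integer $\rho$ is computable, because $2^{R^\star}$ is an integer. Suppose that an algorithm as in the theorem exists. Call a triple a {\em certificate} if $\rho\geq20$, the algorithm accepts $F_\rho$, and $C_{\rm r}(F_\rho)<kR^\star-\Delta$. Since $C_{\rm r}$ can be computed to any precision, a parallel search finds a certificate whenever there is one.

Suppose that the machine halts. Using only special inputs, Theorem~\ref{thm:inner} gives $C(F_\rho)\geq kR^\star$. A certificate would then be an accepted uplink with $C>C_{\rm r}+\Delta$. So there is none.

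Suppose that the machine does not halt. As $K\to\infty$, both $R_1^\star/R^\star$ and $R_2^\star/R^\star$ tend to $1/2$. By Theorem~\ref{thm:outer}, we can choose $q$ and $K$ such that
\[
C^+(f_{q,K})<R^\star,\qquad\beta\geq\Gamma,\qquad\max\{R_1^\star,R_2^\star\}+1<\tfrac7{12}R^\star .
\]
We have $3\rho=kR^\star-O(1)$ as $k\to\infty$. So the output counts and \eqref{eq:power} show that the hypotheses of Lemma~\ref{lem:threshold} hold for large $k$. Then $\mathcal{C}(F_\rho)=\mathcal{C}_{\rm r}(F_\rho)$, and the sum capacity is $3\rho+1<kR^\star-\Delta$. This triple is a certificate.

The non-halting machines would thus be recursively enumerable, which is false. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:approx}}

Extend $(f_{q,K})^k$ to $L$ users by giving the other users one-letter input alphabets. Their rates are zero. If the machine halts, the sum capacity is at least $kR^\star$ for every triple, because every user can decode the codes of Theorem~\ref{thm:inner}. If it does not halt, Theorem~\ref{thm:outer} and \eqref{eq:power} give a triple with sum capacity less than $kR^\star-\Delta$. So an algorithm as in the theorem would list a bound below $kR^\star$, for some triple, exactly when the machine does not halt. This is again impossible, and Theorem~\ref{thm:approx} follows. \hfill$\blacksquare$

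\section{Further Remarks}

Symmetry conditions such as those in~\cite{shannon,weng} certify that feedback is useless for particular channels. Theorem~\ref{thm:main} shows that no recursively enumerable collection of such certificates can be complete, even for deterministic channels with a common output. In the same way, by Theorem~\ref{thm:approx}, every computable outer bound on the sum capacity, including the dependence-balance bound of~\cite{hekstra}, is loose by arbitrarily many bits on some of these channels.

The codes of Section~\ref{sec:inner} can be decoded from the uplink outputs alone, and \eqref{eq:fano} also holds for a multiple-access channel with output feedback. So the proof of Theorem~\ref{thm:approx} applies to the feedback sum capacity of deterministic two-user multiple-access channels as well.

Our uplinks have large alphabets, and the results make no claim about any one small channel, such as the binary multiplying channel. Theorem~\ref{thm:main} is proved for two users only. Finally, the gaps obtained here are additive. For two users, sending in the better direction alone shows that $C(f)\leq2C_{\rm r}(f)$, so the sum capacity can be approximated to within a factor of two. We do not know the smallest factor that an algorithm can guarantee.

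\begin{thebibliography}{99}

\bibitem{shannon}
C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Stat. Probab.}, vol.~1, 1961, pp. 611--644.

\bibitem{dueck}
G.~Dueck, ``The capacity region of the two-way channel can exceed the inner bound,'' \emph{Inf. Control}, vol.~40, no.~3, pp. 258--266, 1979.

\bibitem{schalkwijk}
J.~P.~M. Schalkwijk, ``The binary multiplying channel---A coding scheme that operates beyond Shannon's inner bound region,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~1, pp. 107--110, 1982.

\bibitem{hekstra}
A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp. 44--53, 1989.

\bibitem{bmc}
``New bounds on the equal-rate capacity of the binary multiplying channel,'' arXiv:2612.48512.

\bibitem{gunduz}
D.~G\"und\"uz, A.~Yener, A.~Goldsmith, and H.~V. Poor, ``The multi-way relay channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009, pp. 339--343.

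\bibitem{oj2}
L.~Ong and S.~J. Johnson, ``The capacity region of the restricted two-way relay channel with any deterministic uplink,'' \emph{IEEE Commun. Lett.}, vol.~16, no.~3, pp. 396--399, 2012.

\bibitem{oj}
L.~Ong and S.~J. Johnson, ``The capacity region of restricted multi-way relay channels with deterministic uplinks,'' arXiv:1205.5602.

\bibitem{fong}
S.~L. Fong and R.~W. Yeung, ``Feedback enlarges capacity region of two-way relay channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011, pp. 2248--2252.

\bibitem{kramer}
G.~Kramer, ``Capacity results for the discrete memoryless network,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~1, pp. 4--21, 2003.

\bibitem{cheng}
Z.~Cheng and N.~Devroye, ``Two-way networks: When adaptation is useless,'' arXiv:1206.6145.

\bibitem{song}
L.~Song, F.~Alajaji, and T.~Linder, ``Adaptation is useless for two discrete additive-noise two-way channels,'' arXiv:1606.01985.

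\bibitem{weng}
J.-J. Weng, L.~Song, F.~Alajaji, and T.~Linder, ``Capacity of two-way channels with symmetry properties,'' arXiv:1807.03422.

\bibitem{bclv}
L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.

\bibitem{bcv}
L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.

\bibitem{li}
C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~6, 2023.

\bibitem{kuhne}
L.~K\"uhne and G.~Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.

\bibitem{elkouss}
D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol.~9, 2018.

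\bibitem{wydaeghe}
R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{mip}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.

\bibitem{winkler}
S.~Winkler and J.~Wullschleger, ``On the efficiency of classical and quantum secure function evaluation,'' arXiv:1205.5136.

\bibitem{kudekar}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp. 4298--4316, 2017.

\bibitem{efron}
B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, no.~3, pp. 586--596, 1981.

\bibitem{bgpw}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, ``From information to exact communication,'' in \emph{Proc. 45th ACM Symp. Theory Comput.}, 2013, pp. 151--160.

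\end{thebibliography}

\end{document}
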